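# What Outputs Buy: A Tight min{q, B} Gap between Fisher-Based and Loss-Based Zeroth-Order Optimization of Gaussian Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order method ZO-F2 estimates the Fisher information matrix from model outputs. It obtains order $q^2$ estimator samples from $q$ perturbations, whereas Hessian estimators built from loss values obtain order $q$. We determine how much of this advantage is beyond the reach of every loss-based method, for least squares with $d$ hidden Gaussian features. Each step fixes $q$ parameter vectors and evaluates them on a fresh mini-batch of size $B$.

We prove that the $q$ exact loss values carry information $\mathcal O(q(B+q))$ about the curvature, against order $q^2B$ for the outputs. Suppose that $B\le d$, that the condition number is at most $\kappa$ with $\kappa\ge d^2$, and that $5\le q\le cd/\log\kappa$. The optimal number of steps to reach a small constant excess loss is then $\Theta(d^3\log\kappa/(q(B+q)))$ with losses and $\Theta(d^3\log\kappa/(q^2B))$ with outputs. The gap is thus $\Theta(\min\{q,B\})$. The lower bounds allow exact arithmetic, unlimited memory, and arbitrary adaptivity between steps.

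## 1 Introduction

Zeroth-order (ZO) optimization trains a model from forward evaluations alone. Most ZO methods keep one number from each evaluation, the mini-batch loss. This includes the second-order methods that estimate a Hessian [1, 2].

Sawada, Hikima, and Niwa [3] keep the per-sample outputs instead. Their method, ZO-F2, combines $q$ perturbations in pairs to estimate the Fisher information matrix (FIM). Its variance is $\mathcal O(d^3/q^2)$, compared with $\mathcal O(d^3/q)$ for a bilinear Hessian estimator.

That comparison concerns two particular estimators, and it treats the target matrix as free of mini-batch noise. The convergence bound in [3] also shows no gain from the preconditioner. It therefore remains possible that a better use of the losses closes the gap, or that the gap is irrelevant to training. This paper settles both questions for Gaussian least squares, as summarized in Table 1. The loss row is the main result. The output row follows from the same proofs and serves as the comparison.

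**Table 1:** Optimal rates up to absolute constants, under the conditions of Theorems 3.1–3.3.

| Access | Information per step $\Lambda$ | Squared error of the FIM after $T\ge d^3/\Lambda$ steps | Training steps ($\kappa\ge d^2$) |
|---|---|---|---|
| Losses | $q(B+q)$ | $\dfrac{d^4}{Tq(B+q)}$ | $\dfrac{d^3\log\kappa}{q(B+q)}$ |
| Outputs | $q^2B$ | $\dfrac{d^4}{Tq^2B}$ | $\dfrac{d^3\log\kappa}{q^2B}$ |

We make three contributions.

**Information in loss values (Subsection 3.1):** We bound the information in any $q$ losses whose evaluation points are fixed before the mini-batch is drawn. Counting numbers does not suffice, since $q$ losses can carry information of order $q^2$ when $B=1$. The proof pairs the real samples into complex samples, for which the relevant curvature term has an explicit expectation.

**Optimal curvature estimation (Subsection 3.2):** For $q\le B\le d$, the factor $q$ found in [3] holds against every loss-based estimator. For $q>B$ it does not. We construct a loss-based estimator that also uses order $q^2$ pairs and is worse only by a factor of order $B$.

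**Optimal training complexity (Subsection 3.3):** On ill-conditioned problems the same gap holds for minimizing the loss. This applies even to methods that never form a curvature estimate.

## 2 Zeroth-order (ZO) optimization

### 2.1 Loss access and output access

The model is $f(x,\theta)=\phi(x)^\top\theta$ with $\theta\in\mathbb R^d$. The features $\phi$ are hidden inside the black box, so a method learns about them only through evaluations. With target $t$, the population and mini-batch losses are

$$\mathcal L(\theta)=\mathbb E(\phi^\top\theta-t)^2,\qquad \mathcal L_{\mathcal D}(\theta)=\frac1B\sum_{j=1}^B(\phi_j^\top\theta-t_j)^2 .$$

The FIM is $F=\mathbb E\,\phi\phi^\top$ and the Hessian is $2F$. Fisher-based and Hessian-based methods thus have the same target and differ only in what they observe.

**Assumption 2.1 (Gaussian least squares).** The vector $(\phi,t)$ is centered Gaussian, $\mathbb Et^2=1$, and $\kappa^{-1}I\preceq F\preceq I$. We write $\mathcal P_\kappa$ for this class.

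In each step, a method chooses $\theta_1,\dots,\theta_q$ as an arbitrary measurable function of its earlier observations and a random seed. A fresh mini-batch of $B$ independent samples is then drawn.

- With **loss access**, the method observes $\mathcal L_{\mathcal D}(\theta_1),\dots,\mathcal L_{\mathcal D}(\theta_q)$.
- With **output access**, it observes all outputs $\phi_j^\top\theta_i$ and all targets $t_j$.

Observations are exact real numbers. Our $q$ counts evaluations, which is within a constant factor of the number of perturbations in [3]. ZO-F2 uses output access, and its baselines ZO-I, ZO-H1, and ZO-H2 use loss access. We set

$$\Lambda=q(B+q)\ \ \text{(loss access)},\qquad \Lambda=q^2B\ \ \text{(output access)}. \tag{1}$$

In both cases $qB\le\Lambda\le2q^2B$.

### 2.2 Curvature information of a step

Suppose that $(\phi,t)=J\omega$, where $J$ is invertible and $\omega\sim\mathcal N(0,I_{d+1})$. Define

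$$S=\sum_{j=1}^B\omega_j\omega_j^\top,\qquad M=\mathbb E[S\mid\text{observation}]-BI .$$

If the covariance of $\omega$ is perturbed to $I+\Delta$, the score of the observation in the direction $\Delta$ is $\frac12\langle M,\Delta\rangle$. Hence $\frac14\mathbb E\|M\|_F^2$ is the trace of the Fisher information about $\Delta$. To avoid confusion with the FIM $F$, we call $\mathbb E\|M\|_F^2$ the *curvature information* of the step.

With $v_i=J^\top(\theta_i,-1)$, the losses are $v_i^\top Sv_i/B$. Let $\mathcal V$ be the span of the $v_i$. For output access, we also include $J^\top(0,1)$ in this span.

### 2.3 Existing lower bounds

Duchi et al. [4] prove lower bounds for convex optimization with several evaluations per sample. Schmidt-Hieber and Koolen [5] prove one for linear regression from queries with an isotropic design. Neither captures the cost of unknown curvature.

Estimation with output access is a form of compressive covariance estimation. Azizyan et al. [6] establish its $q^2$ scaling for random projections. Blanchard et al. [7] give an adaptive lower bound for a covariance problem with one query per sample. These works do not average over a mini-batch.

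Two further works are closest to our information bound. Barnes et al. [8] bound the Fisher information of a message by its length in bits, which gives nothing for exact values. Dorn et al. [9] obtain lower bounds for exact function values by conditioning a nonsingular Wishart matrix on linear measurements. Our matrix $S$, restricted to $\mathcal V$, is singular whenever $B<\dim\mathcal V$. To our knowledge, the joint dependence on $q$ and $B$ under loss access has not been determined before.

## 3 Our results

Throughout, $c,C>0$ are absolute constants that may change from line to line, and $\asymp$ hides only such constants.

### 3.1 Information in loss values

**Theorem 3.1 (curvature information).** *In the setting of Subsection 2.2, for all $d,q,B\ge1$ and all fixed $\theta_1,\dots,\theta_q$, the rows of $M$ lie in $\mathcal V$, and*

$$\mathbb E\|M\|_F^2\le Cq(B+q)\quad\text{(loss access)},\tag{2}$$

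$$\mathbb E\|M\|_F^2\le B(q+1)(q+2)\quad\text{(output access)}.\tag{3}$$

Appendix B contains the proof. In (2), the term $qB$ corresponds to $q$ matrix entries, each averaged over $B$ samples. The term $q^2$ is the pairwise information of a single sample. Thus, up to constants, the losses retain the pairwise information of only one of the $B$ samples.

**Remark 3.1 (why complex samples help).** We integrate by parts along the level sets of the losses. The error terms involve derivatives of the projection onto the normal space, which can be large when the evaluations are nearly dependent. After complexification, the normal space is spanned by $q$ holomorphic vectors. The squared derivative of its projection is then the Laplacian of a log-determinant, a classical identity for holomorphic subbundles [10]. Its Gaussian expectation is at most $q$, however the evaluation points are arranged.

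### 3.2 Optimal curvature estimation

**Theorem 3.2 (minimax estimation error).** *Let $5\le q\le d$, $B\le d$, and $\kappa\ge2000$. For either type of access and every $T\ge1$,*

$$\inf_{T\text{-step methods}}\ \sup_{\mathcal P_\kappa}\ \mathbb E\|\hat F-F\|_F^2\asymp\min\Big\{d,\ \frac{d^4}{T\Lambda}\Big\}.$$

Appendix C contains the proof. The lower bound combines Theorem 3.1 with the van Trees argument [11].

For $q\le B$, the upper bound with losses uses ordinary second differences. For $q>B$, it uses the familiar link between the FIM and the covariance of stochastic gradients. The losses of two steps yield one exactly Gaussian vector with order $q$ coordinates, and all pairs of these coordinates can be used.

### 3.3 Optimal training complexity

Let $T^*$ be the least number of steps with which some method, on every instance in $\mathcal P_\kappa$, outputs $\hat\theta$ satisfying $\mathcal L(\hat\theta)-\min\mathcal L\le0.01$ with probability at least $2/3$.

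**Theorem 3.3 (training complexity).** *Let $\kappa\ge2000$, $B\le d$, and $5\le q\le cd/\log(\kappa d)$, where $c$ is a sufficiently small absolute constant. For either type of access,*

$$T^*\asymp\frac{d^3}{\Lambda}\log\Big(1+\frac{\kappa\Lambda}{dqB}\Big).\tag{4}$$

*In particular, if also $\kappa\ge d^2$, then*

$$\frac{T^*_{\rm loss}}{T^*_{\rm output}}\asymp\min\{q,B\}.\tag{5}$$

Appendix D contains the proof. Training has only $d$ unknowns, so the lower bound does not follow from Theorem 3.2. In our hard instances, the signal lies in an unknown subspace of low curvature. A method must either average out the noise from the other directions or locate that subspace. Theorem 3.1 limits how fast it can do the latter.

Following the growth of posterior Fisher information is an idea also used in [12]. Our bound (2) controls only a trace, so we measure this growth in a metric that changes during the run. The upper bound applies the Cholesky whitening update of [3] in stages, as in recursive preconditioning [13], and then runs stochastic gradient descent.

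### 3.4 Practical considerations

The following statements concern the worst case over $\mathcal P_\kappa$, under the conditions of Theorem 3.3.

**When preconditioning pays:** Suppose that $q\le B$ and $\kappa\le d$. Then $T^*_{\rm loss}\asymp\kappa d^2/(qB)$, and our proof attains this rate without a preconditioner. No Hessian estimator built from losses can improve it by more than a constant. With outputs, preconditioning already pays once $\kappa\gg d/q$.

**More perturbations:** The advantage (5) grows linearly in $q$ until $q$ reaches $B$, and then saturates.

**Several outputs:** If each sample has $d_{\rm out}$ outputs whose features and targets are independent copies of $(\phi,t)$, all results hold with $B$ replaced by $Bd_{\rm out}$. A gap then remains even when the loss of every sample is observed separately, provided that each step uses one sample.

## 4 Conclusion

For ill-conditioned Gaussian least squares in the range of Theorem 3.3, observing outputs instead of mini-batch losses is worth a factor $\Theta(\min\{q,B\})$, both for estimating the curvature and for training. The advantage of pairwise Fisher estimation over loss-based methods is therefore intrinsic in this setting, and the mini-batch size caps it.

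## A Standard facts

We write $\|\cdot\|_2$ for the spectral norm and use three known results.

**(F1)** [14] An $a\times b$ standard Gaussian matrix $X$ satisfies $\Pr(\|X\|_2>\sqrt a+\sqrt b+s)\le e^{-s^2/2}$ for $s\ge0$.

**(F2)** [15, Theorem 2.8.1] Independent centered variables $Y_i$ with sub-exponential norms at most $k_i$ satisfy

$$\Pr\Big(\Big|\sum_iY_i\Big|>s\Big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{\sum_ik_i^2},\frac{s}{\max_ik_i}\Big\}\Big).$$

**(F3)** [16] Among balls of a given radius, a centered Gaussian measure gives the most mass to the one centered at the origin.

## B Proof of Theorem 3.1 (curvature information)

The theorem is proved first, using Lemma B.1, which follows it.

*Proof.* The observation depends only on the projections of the $\omega_j$ onto $\mathcal V$. The complementary projections are independent of these and centered, so $M$ is supported on $\mathcal V\times\mathcal V$. We may therefore take $S=X^\top X$, where $X$ is a $B\times k$ standard Gaussian matrix and $k=\dim\mathcal V$. Jensen's inequality gives

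$$\mathbb E\|M\|_F^2\le\mathbb E\|S-BI\|_F^2=Bk(k+1).$$

This proves (3), and it proves (2) for $B=1$.

Now consider loss access, where $k\le q$. If $B$ is odd, reveal the last sample and, separately, the losses of the other $B-1$ samples. This can only increase $\mathbb E\|M\|_F^2$, and the last sample contributes $k(k+1)$. Hence we may assume that $B$ is even.

**Complexification.** Let $X_1,X_2$ be the upper and lower halves of $X$. Regard $Z=(X_1+\mathrm iX_2)/\sqrt2$ as a standard complex Gaussian vector $z$. For a real symmetric $k\times k$ matrix $Q$, let $\tilde Q$ be the Hermitian operator $Z\mapsto ZQ$. Then

$$z^*\tilde Qz=\tfrac12\operatorname{tr}(SQ),\quad \|\tilde Qz\|^2=\tfrac12\operatorname{tr}(SQ^2),\quad \operatorname{tr}\tilde Q=\tfrac B2\operatorname{tr}Q,\quad \|\tilde Q\|_F^2=\tfrac B2\|Q\|_F^2 .\tag{6}$$

With $H_i=v_iv_i^\top$, the observation is equivalent to $y=(z^*\tilde H_iz)_{i\le q}$.

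Write $\partial_l=\partial/\partial z_l$ and $\bar\partial_l=\partial/\partial\bar z_l$. Every function differentiated below is smooth, with derivatives of polynomial growth. Gaussian integration by parts gives $\mathbb E\,\partial_lf=\mathbb E\,\bar z_lf$ and $\mathbb E\,\bar\partial_lf=\mathbb E\,z_lf$. For a vector field $\xi$, define $\delta(\xi)=\sum_l(\bar z_l\xi_l-\partial_l\xi_l)$. Then

$$\mathbb E[f\,\delta(\xi)]=\mathbb E\sum_l\xi_l\,\partial_lf .\tag{7}$$

For $\varepsilon>0$, define

$$V=[\tilde H_1z,\dots,\tilde H_qz],\quad \Gamma=V^*V+\varepsilon I,\quad N=V\Gamma^{-1}V^*,\quad \eta_j=\delta(Ne_j).\tag{8}$$

The singular value decomposition of $V$ shows that

$$0\preceq N\preceq I,\qquad \|N\|_F^2\le\operatorname{tr}N\le q,\qquad \|V^*(I-N)\|_2\le\sqrt\varepsilon .$$

**Removing the tangential part.** For constant $Q$, (6) and the product rule give

$$\tfrac12\langle Q,S-BI\rangle=\delta(\tilde Qz)=\sum_j\eta_j(\tilde Qz)_j-\operatorname{tr}(N\tilde Q)+\delta\big((I-N)\tilde Qz\big).\tag{9}$$

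Let $\chi$ be a smooth, compactly supported function on $\mathbb R^q$. Since $\partial_ly_i=(V^*)_{il}$, (7) gives

$$\mathbb E\big[\chi(y)\,\delta((I-N)\tilde Qz)\big]=\mathbb E\big[\nabla\chi(y)^\top V^*(I-N)\tilde Qz\big]\longrightarrow0\quad(\varepsilon\to0).$$

Now let $Q=Q(y)$ be smooth, compactly supported, and symmetric. Expand it in a basis of constant matrices and apply (9) to each term. Cauchy–Schwarz, (6), and Lemma B.1 yield, as $\varepsilon\to0$,

$$\tfrac12\mathbb E\langle Q,S-BI\rangle\le\big(q\,\mathbb E\operatorname{tr}(SQ^2)\big)^{1/2}+\big(\tfrac{qB}2\,\mathbb E\|Q\|_F^2\big)^{1/2}.\tag{10}$$

Such functions are dense in $L^4$ of the law of $y$, so (10) also holds for $Q=M$. Its left side is then $\mathcal I/2$, where $\mathcal I=\mathbb E\|M\|_F^2$.

By (F1), the event $\|S\|_2>9(B+q)$ has probability at most $e^{-(B+q)/2}$. By Hölder's and Jensen's inequalities, the second moment of $\operatorname{tr}(SM^2)$ is at most a fixed polynomial in $B+q$. Hence $\mathbb E\operatorname{tr}(SM^2)\le9(B+q)\mathcal I+C$. Substitution in (10) gives

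$$\mathcal I/2\le\sqrt{q\,(9(B+q)\mathcal I+C)}+\sqrt{qB\mathcal I/2},$$

and therefore $\mathcal I\le Cq(B+q)$. □

**Lemma B.1.** *For every $\varepsilon>0$, the vector $\eta$ in (8) satisfies $\mathbb E\|\eta\|^2\le2q$.*

*Proof.* The matrix $V$ is complex-linear in $z$, so $V=\sum_lz_lV_l$ with constant matrices $V_l$. Differentiation gives

$$\partial_lN=(I-N)V_l\Gamma^{-1}V^*,\qquad\bar\partial_lN=(\partial_lN)^*.$$

For $\varphi=\log\det\Gamma$, it gives

$$\partial_l\varphi=\operatorname{tr}(\Gamma^{-1}V^*V_l),\qquad \bar\partial_l\partial_l\varphi=\operatorname{tr}\big(\Gamma^{-1}V_l^*(I-N)V_l\big).$$

Since $\Gamma^{-1}V^*V\Gamma^{-1}\preceq\Gamma^{-1}$ and $(I-N)^2\preceq I-N$, we have $\|\bar\partial_lN\|_F^2\le\bar\partial_l\partial_l\varphi$. Integration by parts now yields

$$\sum_l\mathbb E\|\bar\partial_lN\|_F^2\le\mathbb E\sum_lz_l\,\partial_l\varphi=\mathbb E\operatorname{tr}(\Gamma^{-1}V^*V)\le q.\tag{11}$$

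For any field $\xi$, we have $\partial_l\overline{\delta(\xi)}=\bar\xi_l+\sum_j(z_j-\bar\partial_j)\partial_l\bar\xi_j$. Apply (7) with $f=\overline{\delta(\xi)}$ and integrate by parts once more. This gives the standard identity and bound

$$\mathbb E|\delta(\xi)|^2=\mathbb E\|\xi\|^2+\mathbb E\sum_{l,j}\bar\partial_j\xi_l\,\overline{\bar\partial_l\xi_j}\le\mathbb E\|\xi\|^2+\sum_l\mathbb E\|\bar\partial_l\xi\|^2 .$$

Sum this over the columns $\xi$ of $N$, and use $\|N\|_F^2\le q$ and (11). □

## C Proof of Theorem 3.2 (minimax estimation error)

### C.1 Hard instances

Let $m=\lfloor d/2\rfloor$ and $m'=d-m$. Let $\omega=(z,\xi,t)\in\mathbb R^{m'}\times\mathbb R^m\times\mathbb R$ be standard Gaussian. For $A\in\mathbb R^{m'\times m}$, $\beta\in\mathbb R^m$, and $\sigma>0$, set

$$\phi=\big(z,\ A^\top z+\sigma(\xi+\beta t)\big).\tag{12}$$

For $\theta=(a,b)$, the output is

$$\phi^\top\theta=(a+Ab)^\top z+\sigma b^\top\xi+\sigma(\beta^\top b)\,t.\tag{13}$$

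If $\|A\|_2\le4$, the map $(a,b)\mapsto(a+Ab,b)$ and its inverse have norm at most $5$. If also $\sigma^2(1+\|\beta\|^2)\le1$, then $(\sigma^2/25)I\preceq F\preceq25I$. After division of the features by $5$, the instance lies in $\mathcal P_{625/\sigma^2}$. This known rescaling affects only constants, and we suppress it.

Let $\pi_0$ be the density under which the entries of $A$ are independent $\mathcal N(0,1/m)$ variables. In the lower bounds we condition on the seed, so the method is deterministic.

### C.2 Proof of the theorem

*Proof.* **Lower bound.** Take $\sigma=1$ and $\beta=0$. Draw $A$ from the density $\pi\propto\pi_0(A)\chi(\|A\|_2)^2$, where $\chi$ equals $1$ on $[0,3]$, vanishes on $[4,\infty)$, and is linear in between. By (F1), the normalizing constant is at least $c$. The spectral norm is $1$-Lipschitz in the Frobenius norm, so $\mathbb E\|\nabla\log\pi\|_F^2\le Cd^3$.

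Let $\Xi$ be the score of Lemma C.2 after $T$ steps. Its increments are orthogonal, so Theorem 3.1 gives $\mathbb E\|\Xi\|_F^2\le C(d^3+T\Lambda)$.

The off-diagonal block of $F$ is $A$. Let $\hat A$ be the corresponding block of $\hat F$, projected onto $\{\|\cdot\|_2\le4\}$. Lemma C.2(b) gives $\mathbb E\langle\hat A-A,\Xi\rangle=mm'$. By Cauchy–Schwarz,

$$\mathbb E\|\hat F-F\|_F^2\ge\mathbb E\|\hat A-A\|_F^2\ge\frac{cd^4}{d^3+T\Lambda}.$$

**Upper bound.** If $T\le Cd^3/\Lambda$, output $\hat F=0$, whose squared error is at most $d$. Otherwise use Lemma C.1 with $W=I$ and $n=\lfloor cT\Lambda/d^2\rfloor\ge d$. □

**Lemma C.1.** *Let $5\le q\le d$ and $B\le d\le n$. Let $W$ be a fixed $d\times d$ matrix with $G=W^\top FW\preceq I$. For either type of access, $Cnd^2/\Lambda$ steps suffice to compute a symmetric $\hat G$ with*

$$\mathbb E\|\hat G-G\|_F^2\le Cd^2/n,\qquad \Pr\big(\|\hat G-G\|_2>C\sqrt{d/n}\big)\le Ce^{-d}.$$

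*Proof.* We start with a general bound. Take a centered Gaussian vector $x$ of dimension at most $d+1$ whose covariance has norm at most $2$. Partition a submatrix of its covariance into rectangles $P\times P'$. Estimate each rectangle by averaging $x_Px_{P'}^\top$ over its own $n'\ge n$ independent samples, and let $E$ be the error matrix. Each entry has variance at most $C/n$, so $\mathbb E\|E\|_F^2\le Cd^2/n$.

For unit vectors $u,v$, the quantity $u^\top Ev$ is a sum of independent centered terms with sub-exponential norms at most $C\|u_P\|\|v_{P'}\|/n'$. Moreover, $\sum\|u_P\|^2\|v_{P'}\|^2\le1$, where the sum is over the rectangles. By (F2),

$$\Pr(|u^\top Ev|>s)\le2e^{-cn\min\{s^2,s\}}.$$

A union bound over two $1/4$-nets, each of size at most $9^{d+1}$, gives $\|E\|_2\le C\sqrt{d/n}$ with probability at least $1-e^{-d}$.

Now put $x=W^\top\phi$ and $w_i=We_i$. Split the coordinates into $\lceil d/p\rceil$ blocks of size at most $p=\lfloor(q-1)/4\rfloor\ge q/8$.

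*Output access.* One step gives $B$ samples for a pair of blocks. The cost is $\lceil d/p\rceil^2\lceil n/B\rceil\le Cnd^2/(q^2B)$.

*Loss access with $q\le B$.* We use the second difference

$$\mathcal L_{\mathcal D}(w_i+w_l)-\mathcal L_{\mathcal D}(w_i)-\mathcal L_{\mathcal D}(w_l)+\mathcal L_{\mathcal D}(0)=\frac2B\sum_jx_{j,i}x_{j,l}.$$

With $2p+2\le q$ evaluations, one step gives a $B$-sample average for a rectangle $\{i\}\times P$. The cost is $d\lceil d/p\rceil\lceil n/B\rceil\le Cnd^2/(qB)$, and $\Lambda\le2qB$.

*Loss access with $q>B$.* Let $r=\mathbb E[xt]$, so that $\|r\|\le1$. Then $x-rt\sim\mathcal N(0,G-rr^\top)$ is independent of $t$. Evaluate the loss at $0$ and at $\pm w_i$ for $i$ in a pair of blocks, using at most $4p+1\le q$ evaluations. This reveals $\rho=(\sum_jt_j^2)^{1/2}$ and the corresponding coordinates of

$$g=\rho^{-1}\sum_jt_jx_j=\rho\,r+\zeta,$$

where $\zeta\sim\mathcal N(0,G-rr^\top)$ is independent of $\rho$. A second step gives an independent copy $(\rho',g')$, and

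$$\frac{\rho'g-\rho g'}{\sqrt{\rho^2+\rho'^2}}\sim\mathcal N(0,G-rr^\top).$$

Thus $2n\lceil d/p\rceil^2\le Cnd^2/q^2$ steps estimate $G-rr^\top$, and $\Lambda\le2q^2$.

The same evaluations estimate $r$, a column of the covariance of $(x,t)$, in $\lceil d/p\rceil\lceil n/B\rceil$ further steps. Project this estimate $\hat r$ onto the unit ball and add $\hat r\hat r^\top$. The added error is at most $2\|\hat r-r\|$ in both norms.

In all three cases, symmetrizing the estimate does not increase its error. □

**Lemma C.2.** *Consider (12) with fixed $\beta$ and with $A$ drawn from $\pi_0$ or $\pi$. Let the history consist of the observations so far and, possibly, finite-valued messages whose conditional log-probabilities are uniformly Lipschitz in $A$. Take the gradient in $A$ of the log joint density of $A$, the mini-batches, and the messages. Let $\Xi$ be its conditional expectation given $A$ and the history.*

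*(a) The score $\Xi$ starts at the gradient of the log prior. Each step adds $\sigma^{-1}M_{z\xi}$, where $M_{z\xi}$ is the $(z,\xi)$ block of $M$, and each message adds the gradient of its log-probability. These increments are centered given $A$ and the earlier history. Every row of $M$ has the form $(a+Ab,\sigma b,\ast)$, with $(a,b)$ in the span of that step's evaluation points.*

*(b) If a matrix $Y$ is affine in $A$, with bounded coefficients that depend on the history, then $\mathbb E\langle Y,\Xi\rangle=-\mathbb E\operatorname{div}_AY$.*

*Proof.* By (12), the score of one complete sample is $z\xi^\top/\sigma$. Given $A$ and the history through a step, the later history is independent of that step's mini-batch. The contribution of the step is therefore $\sigma^{-1}\mathbb E[S_{z\xi}\mid\text{observation}]=\sigma^{-1}M_{z\xi}$, which has mean zero. The score of a message has mean zero because its probabilities sum to one. The form of the rows follows from (13) and Theorem 3.1.

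For (b), integrate by parts in $A$ against the joint density, with the data held fixed. Then condition on $A$ and the history. □

## D Proof of Theorem 3.3 (training complexity)

Put

$$\alpha=\Lambda T/d^3,\qquad \nu=\kappa\Lambda/(dqB).$$

By (1), $\kappa/d\le\nu\le2\kappa$. For $\kappa\ge d^2$ we thus have $\log(1+\nu)\asymp\log\kappa$, so (5) follows from (4) and $qB/(q+B)\asymp\min\{q,B\}$. The hypothesis on $q$ forces $d$ to be large, and $o(1)$ below refers to $d\to\infty$.

### D.1 Upper bound

*Proof.* Start with $W=I$. In one whitening stage, use Lemma C.1 with $n=Cd$ to obtain $\|\hat G-G\|_2\le1/6$. Factor $\hat G+I/3=LL^\top$ and replace $W$ by $WL^{-\top}$.

Since $G\preceq LL^\top\preceq G+I/2$, the new matrix $G'=L^{-1}GL^{-\top}$ satisfies

$$G'\preceq I,\qquad \frac1{\lambda_{\min}(G')}\le1+\frac1{2\lambda_{\min}(G)}.$$

After $\ell=\lfloor\log_2(1+\nu)\rfloor$ stages, $1/\lambda_{\min}(G)\le\kappa':=2+\kappa2^{-\ell}$. The stages cost $C\ell d^3/\Lambda$ steps and fail with probability at most $C\ell e^{-d}=o(1)$.

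Write $\theta=W\vartheta$. Let $\vartheta^*$ be the minimizer, and let $\mathcal E(\vartheta)$ be the excess loss. Since $\mathcal L(0)=1$, we have $\min\mathcal L\le1$ and $\|\vartheta^*\|^2\le\kappa'$.

Central differences along the columns of $W$ give unbiased estimates of the coordinates of

$$g=\mathbb E[(x^\top\vartheta-t)x]=G(\vartheta-\vartheta^*).$$

With at least $n=2\cdot10^4d$ samples per coordinate, an estimate $\hat g$ costs $Cd^2/(qB)$ steps and satisfies

$$\mathbb E\|\hat g-g\|^2\le2d\,\mathcal L(\theta)/n\le10^{-4}(1+\mathcal E(\vartheta)).$$

Since $\|g\|^2\le\mathcal E(\vartheta)$, the update $\vartheta^+=\vartheta-\hat g$ obeys

$$\mathbb E\|\vartheta^+-\vartheta^*\|^2\le\|\vartheta-\vartheta^*\|^2-(1-10^{-4})\,\mathcal E(\vartheta)+10^{-4}.$$

Run $\lceil10^4\kappa'\rceil$ updates from $0$ and average the iterates. Telescoping and convexity bound the expected excess loss by $3\cdot10^{-4}$. By Markov's inequality, the excess loss is at most $0.01$ with probability at least $0.97$.

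This phase costs

$$\frac{C\kappa'd^2}{qB}=\frac{Cd^3}{\Lambda}\Big(\frac{2\nu}\kappa+\nu2^{-\ell}\Big)\le\frac{Cd^3}\Lambda\min\{\nu,1\}$$

steps. The total is at most $C(d^3/\Lambda)\log(1+\nu)$. □

### D.2 Lower bound

We derive the bound from Lemma D.1 and prove that lemma afterward.

*Proof.* Use (12) with $\sigma^2=625/\kappa$, $A\sim\pi_0$, and an independent $\beta\sim\mathcal N(0,I/m)$. The instance lies in $\mathcal P_\kappa$ with probability $1-o(1)$. Suppose that $\alpha\le c_0\log(1+\nu)$ for a small constant $c_0$. In particular, $T\le(\kappa d)^3$.

Let $\mathcal U_\tau$ be the span of the evaluation points of step $\tau$. Define

$$\|(a,b)\|_A^2=\|a+Ab\|^2+\sigma^2\|b\|^2 .$$

Choose a $\|\cdot\|_A$-orthonormal basis $(a_i,b_i)$ of $\mathcal U_\tau$, and put $R_\tau=\sum_ib_ib_i^\top$.

Condition on $A$ and on all outputs and targets. These determine the whole run under either type of access. By (13), given $\beta$ and the target $t$, the outputs of a sample along this basis are independent $\mathcal N(\sigma t\,b_i^\top\beta,1)$ variables. Hence the posterior of $\beta$ is Gaussian with precision $mI+\Omega$, where

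$$\Omega=\sigma^2\sum_{\tau=1}^T\rho_\tau^2R_\tau$$

and $\rho_\tau^2$ is the sum of the squared targets in step $\tau$.

Let $K$ be the matrix of Lemma D.1. By Markov's inequality, with probability at least $0.9$,

$$\log\det K\le Cm(1+\alpha),\qquad \operatorname{tr}(K^{-1}\Omega)\le40\sigma^2qBT .$$

On this event, at most $m/4$ eigenvalues of $K\succeq I$ exceed $e^{4C(1+\alpha)}$. The compression of $\Omega$ to the span of the other eigenvectors has trace at most

$$Ce^{C\alpha}\frac{qBT}{\kappa}=Cd^2\,\frac{\alpha e^{C\alpha}}{\nu}\le\frac{m^2}4 .$$

The last inequality holds for small $c_0$, because $\sqrt{1+\nu}\,\log(1+\nu)\le\nu$.

At most $m/4$ eigenvalues of this compression exceed $m$. By the Courant–Fischer theorem, the posterior covariance therefore has at least $m/2$ eigenvalues that are at least $1/(2m)$. Whenever this holds, (F3) shows that any estimate $\hat\beta$ has $\|\hat\beta-\beta\|^2\ge0.2$ with posterior probability $1-o(1)$.

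On the other hand, (13) gives

$$\mathcal L(a,b)=\|a+Ab\|^2+\|\sigma b\|^2+(\sigma\beta^\top b-1)^2 .$$

The excess loss is thus at least $\|\sigma b-\beta/(1+\|\beta\|^2)\|^2$. Since $\|\beta\|\to1$ in probability, a successful output $(a,b)$ gives $\|2\sigma b-\beta\|\le0.2+o(1)$, outside an event of probability $o(1)$. As $0.2<\sqrt{0.2}$, the method succeeds with probability at most $0.1+o(1)$. It therefore succeeds with probability less than $2/3$ on some instance in $\mathcal P_\kappa$. □

**Lemma D.1.** *In the setting above, with $T\le(\kappa d)^3$, there is a random $m\times m$ matrix $K\succeq I$, on an extension of the probability space, such that*

$$\mathbb E\log\det K\le Cm(1+\alpha),\qquad \mathbb E\operatorname{tr}(K^{-1}\Omega)\le2\sigma^2qBT .$$

*Proof.* Put $D=\kappa d$ and $\gamma=8q\log D$. The hypothesis on $q$ gives $\gamma\le m/10$. We build $K$ from random hints that the method never sees. They are drawn by the exponential mechanism [17], so their log-probabilities are Lipschitz in $A$.

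**Construction.** Start with $K=I$. Before the mini-batch of step $\tau$ is drawn, hold the following *hint round*. By a fixed measurable rule, choose a Euclidean $(1/D)$-net $\mathcal N$ inside

$$\mathcal C=\{(a,b)\in\mathcal U_\tau:\ b^\top K^{-1}b=1,\ \sigma\|b\|\le1,\ \|a\|\le D^2\},$$

with $|\mathcal N|\le(1+4D^3)^q\le D^{4q}$. For $u=(a,b)$, put $s(u)=\|a+Ab\|$.

Give each $u\in\mathcal N$ the weight $e^{\gamma(3-s(u))}$, give the outcome "none" the weight $1$, and draw an outcome proportionally to its weight. If a hint $(a,b)$ is drawn, replace $K$ by $K+bb^\top$ and hold another round. If "none" is drawn, carry out the step.

Each hint doubles $\det K$ and adds at most $\kappa$ to $\operatorname{tr}K$. After $h$ hints, the inequality of arithmetic and geometric means gives $2^{h/m}\le1+h\kappa/m$. Hence $h\le m\kappa\le D$, and there are at most $2D^3$ hint rounds. From now on, $h$ is the total number of hints, so the final matrix has $\det K=2^h$.

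**The trace bound.** Define

$$\lambda=\sup_{0\ne(a,b)\in\mathcal U_\tau}\frac{b^\top K^{-1}b}{\|(a,b)\|_A^2}\le\kappa,$$

with $\lambda=0$ if $\mathcal U_\tau=\{0\}$. Let $\lambda_\tau$ be its value when mini-batch $\tau$ is drawn.

If $\lambda>1$ and $\|A\|_2\le D-1$, then $\mathcal C$ contains a point with $s\le1$. So $\mathcal N$ contains a point with $s\le2$, and "none" has probability at most $e^{-\gamma}$. By (F1),

$$\mathbb E\lambda_\tau\le1+\kappa\big[\Pr(\|A\|_2>D-1)+(D+1)e^{-\gamma}\big]\le2.\tag{14}$$

The matrix $K$ only increases, so its final value satisfies $\operatorname{tr}(K^{-1}R_\tau)\le q\lambda_\tau$. The variable $\rho_\tau^2$ has mean $B$ and is independent of $\lambda_\tau$. This proves the second claim.

**Accuracy of the hints.** In one round, the outcomes with $s>4$ contribute at most $16D^{4q}e^{-\gamma}$ to the expectation of $s^2$. Summing over the rounds gives

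$$\mathbb E\sum_{\rm hints}s(u)^2\le16\,\mathbb Eh+1.\tag{15}$$

**A potential function.** Apply Lemma C.2 conditionally on $\beta$, with the outcomes of the hint rounds as messages. Put

$$\Phi=\operatorname{tr}(\Xi K^{-1}\Xi^\top)\ge0 .$$

Initially $\Xi=-mA$, so $\mathbb E\Phi=m^2m'$. The increments of $\Xi$ are conditionally centered, so $\mathbb E\Phi$ changes in three ways.

1. *A step.* By Lemma C.2(a) and the definition of $\lambda_\tau$, we have $\sigma^{-2}\operatorname{tr}(M_{z\xi}K^{-1}M_{z\xi}^\top)\le\lambda_\tau\|M\|_F^2$. Apply Theorem 3.1 conditionally on $A$, $\beta$, and the history, and then use (14). The step adds at most $C\Lambda$.

2. *Drawing the outcome of a hint round.* The increment of $\Xi$ is the centered version of $-\gamma\nabla_As(u)\,\mathbf 1_{\rm hint}$. Here $\nabla_As(u)=eb^\top$ for a unit vector $e$, and $b^\top K^{-1}b=1$. The round adds at most $\gamma^2\Pr(\text{hint})$.

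3. *Updating $K$ after a hint.* With $w=K^{-1}b$, we have $(K+bb^\top)^{-1}=K^{-1}-\frac12ww^\top$. The update lowers $\Phi$ by $\frac12\|\Xi w\|^2$.

Since $\Phi$ remains nonnegative,

$$\tfrac12\,\mathbb E\sum_{\rm hints}\|\Xi w\|^2\le m^2m'+C\Lambda T+\gamma^2\,\mathbb Eh.\tag{16}$$

**Counting the hints.** In each hint round, apply Lemma C.2(b) to $Y=\mathbf 1_{\rm hint}(a+Ab)w^\top$. Since $b^\top w=1$, its divergence is $m'\mathbf 1_{\rm hint}$. Summing over the rounds gives

$$m'\,\mathbb Eh=-\mathbb E\sum_{\rm hints}(a+Ab)^\top\Xi w .$$

If $\mathbb Eh\ge1$, then Cauchy–Schwarz, (15), and (16) yield

$$m^2\,\mathbb Eh\le34\big(m^2m'+C\Lambda T+\gamma^2\,\mathbb Eh\big).$$

Because $\gamma\le m/10$, the last term can be absorbed into the left side. In all cases $\mathbb Eh\le Cm(1+\alpha)$, which proves the first claim. □

## E Limitations and future work

First, the $q$ points of a step are fixed before any of them is evaluated, as in the methods compared in [3]. Lemma B.1 uses this restriction. We do not know whether (2) holds for every $B$ when each point may depend on earlier losses from the same mini-batch.

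Second, the results concern linear models with hidden Gaussian features and fresh mini-batches. The lower bounds extend to any problem class that contains these instances. The upper bounds use Gaussianity, particularly the loss-based estimator for $q>B$. We claim matching rates only for $B\le d$.

Third, our upper bounds use coordinate blocks and stagewise whitening. We do not prove that ZO-F2 itself, with its moving average and clipping, attains the optimal rate. The constants have not been optimized, and we report no experiments.
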